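# A Universal Pruning Strategy for Query Induction

Claude

*Autonomous unpublished manuscript*

**Abstract**

A pruning strategy lets a learner of node selecting queries generalize from few examples, on the assumption that its target is stable under pruning. We determine which assumptions can be imposed in this way. Give every node an extra slot that has the same fixed content in all documents of interest. On these documents, the regular stable queries of a regular strategy form a class that is recursively enumerable, is closed under union and intersection, and contains all regular queries that are stable for path-only pruning. We prove the converse: every class of regular queries with these three properties arises. For each schema, a single strategy yields them all as the content of the slot varies. It follows that, for some fixed strategy, it is undecidable whether two examples fit a regular stable query, and no learner with a computable time bound always returns a stable consistent hypothesis. In contrast, consistency is decidable in polynomial time for every fixed regular strategy that keeps only one path besides the path to the selected node.

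**Keywords:** tree automata, pruning strategies, inductive bias, lattices of regular languages, regular invariants

## 1. Introduction

A system that induces a query from annotated XML documents sees only a handful of annotations, so it must make assumptions about its target. Niehren et al. (2013) express such assumptions by *pruning strategies*. A strategy erases some subtrees around a selected node and leaves only their states in a schema. A query is *stable* if the node stays selected however the erased subtrees are refilled. They prove that the regular stable queries of any fixed regular strategy can be identified in polynomial time from polynomially many examples.

Consider, for instance, the strategy that keeps the path to the selected node and the path to the leftmost leaf labeled $b$. Suppose that a stable query selects the root of $f(a,b)$. This tree is pruned to $f(\top,b)$, so the root of $f(b,b)$ is selected too. That tree is pruned to $f(b,\top)$, so the root of $f(b,a)$ is also selected. The last conclusion is not visible in the pruned example $f(\top,b)$. The assumption made by a strategy thus arises from repeated erasing and refilling.

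This article asks which assumptions can arise. Can stability mean that the target is first-order definable, or that it is built from a chosen fragment of XPath? Pruning looks too weak for this. A strategy has finitely many states and no control over refilling, while first-order definability cannot be refuted by any finite set of examples.

What matters to a user is how queries behave on a document collection, which usually exercises only part of its schema. We model this by giving each node a *comment*, which the schema leaves free but which is constant throughout the collection. Some such room is necessary (Example 2). With it, the question has an exact answer: pruning can impose every assumption that meets three simple necessary conditions.

**Contributions.**

1. We show that the classes of regular stable queries, restricted to documents with a constant comment, are exactly the recursively enumerable classes of regular queries that contain the path-only stable ones and are closed under union and intersection. One strategy per schema realizes all of them (Theorem 12).
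2. We deduce that no algorithm detects all samples that fit no regular stable query, that efficient consistent learners must sometimes return unstable hypotheses, and that it is $\Pi^0_2$-complete whether a strategy leaves the target unrestricted on a collection. Inclusion between classes of stable queries is undecidable too.
3. We show that consistency and inclusion are decidable for strategies with one witness, such as the one above (Theorem 16 and Corollary 17).

**Outline.** Section 2 recalls pruning and stability. Section 3 gives the necessary conditions. Section 4 shows that erasing and refilling can simulate systems with memory, and Section 5 builds a universal such system. Section 6 draws consequences for learning. Section 7 treats strategies with one witness, and Section 8 concludes. The appendix contains two proofs on which the main theorem does not depend.

**Related Work.** Niehren et al. (2013) decide whether a given regular query is stable, and show that less aggressive strategies have more stable queries. They leave open how classes of XPath queries match up with strategies, and do not consider which classes are possible. We use the numbering of the first HAL version of their article. Kopystiański and Otop (2026) study another kind of prior knowledge for learning tree automata, namely consistency with a term rewriting system.

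Stable queries are inductive invariants in the sense of regular model checking. There, regular invariants have been inferred by automata learning (Chen et al., 2017), and it is known that safety and the existence of a regular invariant proving it are undecidable (see Czerner et al., 2024). The closest technical work is by Barceló et al. (2023). They prove that regular 2-colorability of automatic graphs is $\Sigma^0_1$-complete. They also use the edges $a^xb^y\to a^{x+1}b^{y+1}$ to separate regular from arbitrary colorings, and we use the same edges. These results concern the existence of a regular solution. We prescribe the restrictions of *all* regular solutions, using only erasing and refilling. We know of no such characterization even for general regular transition systems.

Gehrke et al. (2008) showed that lattices of regular languages are the classes defined by profinite equations. Lemma 5 is an elementary instance of that idea, and Theorem 12 can be read as saying that one finite-state device can enforce the equations of any recursively enumerable lattice above the path queries. The form of the theorem follows Craig and Vaught (1958) and Higman (1961), where auxiliary symbols turn a recursively enumerable presentation into a finite one.

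## 2. Pruning Strategies and Stable Queries

This section fixes notation and restates the definitions of Niehren et al. (2013) in terms of a relation on trees.

A *schema* is a deterministic bottom-up tree automaton $D$ over a finite ranked signature $\Sigma$. A *pointed tree* is a pair $u=(t,\nu)$ with $t\in\mathcal L(D)$ and $\nu$ a node of $t$. We view it as a tree over $\Sigma\times\{0,1\}$ in which $\nu$ is marked. A *query* is a set of pointed trees. It is *regular* if a tree automaton recognizes it, or equivalently if it is definable in monadic second-order logic (MSO). Every node counts as its own ancestor.

A relation on trees or words is *recognizable* if the overlays of its tuples, padded where necessary, form a regular language. Recognizable relations are effectively closed under Boolean operations, projection and composition, and their inclusion is decidable (Comon et al., 2007). Inverse images of regular languages under MSO transductions are effectively regular (Courcelle and Engelfriet, 2012).

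A *pruning strategy* $\sigma$ assigns to each $(t,\nu)$ a set of *kept* nodes that contains $\nu$ and is closed under ancestors. Each maximal subtree without kept nodes is replaced by its state in $D$. A *completion* replaces each such state by any tree that evaluates to it. We write
$$(t,\nu)\to_\sigma(t',\nu)$$
if $t'$ is a completion of the pruning of $(t,\nu)$. Since $D$ is deterministic, this says that every kept node is also a node of $t'$, and that $D$ applies the same rule to it in both trees.

A query is *$\sigma$-stable* if it is closed under $\to_\sigma$. We write $\mathit{Stab}(\sigma)$ for the class of **regular** $\sigma$-stable queries. The strategy is *regular* if its set of kept nodes is MSO-definable in $(t,\nu)$. This is equivalent to the regularity of the pruning function $p_\sigma$ of Niehren et al. (2013).

The strategy $\textit{path-only}_D$ keeps just the ancestors of $\nu$. Its relation is an equivalence, which we denote by $\sim$. We call the members of $\mathit{Stab}(\textit{path-only}_D)$ *path queries*.

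**Lemma 1** *Path queries are stable for every strategy. If $\sigma$ is regular, then $\to_\sigma$ is effectively recognizable, and it is decidable whether a regular query is $\sigma$-stable.*

**Proof** Every strategy keeps the ancestors of $\nu$, so $u\to_\sigma v$ implies $u\sim v$. For regular $\sigma$, agreement of the two runs of $D$ on the kept nodes is an MSO property of the overlay. Stability of $Q$ says that the image of $Q$ under $\to_\sigma$ is included in $Q$. ■

The decidability statement is also a consequence of Proposition 9 and Theorem 19 of Niehren et al. (2013).

## 3. Traces and Biases

We now define the class of queries that a strategy admits on a collection, and derive three conditions that this class must satisfy.

### 3.1 Comments

Let $\Gamma$ be a finite ranked signature disjoint from $\Sigma$. A *commented tree* is obtained from a tree over $\Sigma$ by attaching to every node an additional last subtree over $\Gamma$, its *comment*. The original nodes are called $\Sigma$-nodes, and they retain their addresses.

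The schema $D^\Gamma$ ignores comments. It has the states and final states of $D$, one new state $\kappa$, and the rules
$$g(\kappa,\dots,\kappa)\to\kappa,\qquad f(q_1,\dots,q_r,\kappa)\to q$$
for all $g\in\Gamma$ and all rules $f(q_1,\dots,q_r)\to q$ of $D$. For a pointed tree $u$ and a tree $\gamma$ over $\Gamma$, let $u^\gamma$ be $u$ with comment $\gamma$ at every node.

**Definition 2** *The $\gamma$-trace of a query $Q$ with schema $D^\Gamma$ is the query $Q|_\gamma=\{u\mid u^\gamma\in Q\}$ with schema $D$. For a strategy $\sigma$ with schema $D^\Gamma$, let*
$$\mathit{Tr}(\sigma,\gamma)=\{Q|_\gamma\mid Q\in \mathit{Stab}(\sigma)\}.$$

### 3.2 Necessary Conditions

**Definition 3** *A class $\mathcal C$ of regular queries with schema $D$ is a* bias *if:*

*(B1) it contains all path queries;*

*(B2) it is closed under binary union and intersection;*

*(B3) it is recursively enumerable, that is, some program lists tree automata that define exactly its members.*

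**Proposition 4** *If $\sigma$ is a regular strategy with schema $D^\Gamma$, then $\mathit{Tr}(\sigma,\gamma)$ is a bias for every $\gamma$.*

**Proof** Traces of regular queries are effectively regular. For (B1), let $P$ be a path query. The set of all commented versions of members of $P$ is a path query for $D^\Gamma$. It is stable by Lemma 1, and its trace is $P$. For (B2), unions and intersections preserve stability and regularity, and commute with traces. For (B3), list all automata, test each for stability, and output the traces of the stable ones. ■

**Example 1** Any effectively listed family of regular queries generates a bias, by adding the path queries and closing under union and intersection. One may start from the first-order queries, the twig queries, or any syntactic fragment of navigational XPath. The queries that differ from a path query on finitely many pointed trees also form a bias.

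**Example 2** Not every bias is of the form $\mathit{Stab}(\sigma)$ for a strategy with schema $D$ itself. If all singleton queries are $\sigma$-stable, then $\to_\sigma$ is the identity and every query is stable. Now take the one-state schema $\mathcal U$ that accepts all trees over a unary symbol $g$ and a constant $a$. The last bias of Example 1 contains all singletons, but not the query that selects the roots of the trees of even size.

### 3.3 Describing a Bias by Preorders

Let $Q_1,Q_2,\dots$ list a bias $\mathcal C$, with repetitions allowed. The *$k$-profile* of $u$ is the word in $\{0,1\}^k$ whose $i$-th letter is $1$ exactly if $u\in Q_i$. We write $u\le_k v$ if $u\sim v$ and the $k$-profile of $u$ is letterwise at most that of $v$.

**Lemma 5** *A regular query that is upward closed under $\le_k$ for some $k$ belongs to $\mathcal C$.*

**Proof** Let $Q$ be such a query. For $\beta\in\{0,1\}^k$, let $P_\beta$ be the set of all $v$ such that $v\sim u$ for some $u\in Q$ with $k$-profile $\beta$. This set is regular by Lemma 1, so it is a path query. We claim that
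$$Q=\bigcup_{\beta\in\{0,1\}^k}\Big(P_\beta\cap\bigcap_{i:\,\beta_i=1}Q_i\Big).$$
Every $u\in Q$ lies in the term indexed by its own profile. Conversely, if $v$ lies in the term indexed by $\beta$, then $u\le_k v$ for some $u\in Q$, so $v\in Q$. The right-hand side belongs to $\mathcal C$ by (B1) and (B2). ■

## 4. Computing by Erasing and Refilling

A strategy cannot write anything, since refilling is arbitrary. It can, however, inspect what was filled in and then decide whether to give up the old content. This section turns that observation into a simulation.

### 4.1 Memory Systems

Let $\Delta$ be a finite alphabet. A *configuration* $c=(u,\lambda)$ consists of a pointed tree $u$ for $D$ and a word $\lambda(\mu)\in\Delta^*$ for each of its nodes $\mu$. We regard $c$ as a tree, in which each word hangs below its node as a unary branch with an end marker.

**Definition 6** *A* memory system *$M$ consists of a regular set of* open *configurations and a recognizable relation $\Rightarrow$ between configurations with the same pointed tree. Its* moves *are:*

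- *the* updates *$c\Rightarrow c'$;*
- *the* jumps *from an open configuration $(u,\lambda)$ to any $(v,\lambda')$ such that $u\sim v$ and $\lambda,\lambda'$ agree at the root.*

*An* invariant *is a set of configurations that is closed under moves.*

For $w\in\Delta^*$, let $u^w$ be the configuration with word $w$ at every node. For a set $I$ of configurations, let $I|_w=\{u\mid u^w\in I\}$.

### 4.2 From Memory Systems to Strategies

Given $M$, let $\Gamma$ consist of a ternary symbol $\mathit{cell}$ and the constants $\Delta\uplus\{\#,\mathit{one},\mathit{commit},\mathit{jump}\}$.

Each comment has two *tracks*. Track $j\in\{1,2\}$ *spells* $a_1\cdots a_m\in\Delta^*$ if the comment has nodes at the addresses $3^nj$ for $n=1,\dots,m+1$, labeled $a_1,\dots,a_m,\#$. These nodes are the *support* of the track. If track $j$ spells a word in every comment of a tree that is pointed at a $\Sigma$-node, then it *defines* a configuration.

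In the comment of the root, we call the node at address $1$ the *switch* and the node at address $2$ the *mode*. Track 1 is *active* if there is a switch labeled $\mathit{one}$, and track 2 is active otherwise. A pointed commented tree *encodes* $c$ if its active track defines $c$. Every encoding has a switch and a mode, since $\mathit{cell}$ is the only symbol of $\Gamma$ with children.

The strategy $\sigma_M$ keeps all nodes of a pointed tree that is not an encoding. On an encoding of $c$, it keeps the following nodes and their ancestors.

- **(a)** If the mode is $\mathit{commit}$ and the inactive track defines some $c'$ with $c'=c$ or $c\Rightarrow c'$: all $\Sigma$-nodes and all supports of both tracks.
- **(b)** If the mode is $\mathit{jump}$ and $c$ is open: the selected node, the switch, and the support of the active track in the comment of the root.
- **(c)** Otherwise: all $\Sigma$-nodes, the switch, and all supports of the active track.

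These conditions are MSO-definable, so $\sigma_M$ is regular. The mode is erased in all three cases, and the switch is erased only in case (a).

**Lemma 7** *Write $\to$ for $\to_{\sigma_M}$.*

1. *If $s$ encodes $c$ and $s\to s'$, then $s'$ encodes $c$, or encodes the result of one move from $c$, or is not an encoding.*
2. *If $s$ and $s'$ encode the same configuration, then $s\to^*s'$.*
3. *If $c$ moves to $c'$, then $s\to s'$ for some encodings $s$ of $c$ and $s'$ of $c'$.*

**Proof** (1) In case (a), the tracks of $s'$ still define $c$ and $c'$, so $s'$ encodes one of them. In case (c), $s'$ encodes $c$. In case (b), the active track and its word at the root are unchanged, and the underlying pointed trees are related by $\sim$. So if $s'$ is an encoding, it encodes the result of a jump.

(2) In case (c), the successors of an encoding of $c$ are all encodings of $c$ with the same label at the switch. We can therefore proceed in four steps. First change the mode of $s$ to $\#$. By (c), pass to an encoding with mode $\mathit{commit}$ in which both tracks define $c$. By (a), give the switch the label it has in $s'$ and set the mode to $\#$. By (c), pass to $s'$.

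(3) For an update, take $s$ with switch $\mathit{one}$, mode $\mathit{commit}$, and tracks 1 and 2 defining $c$ and $c'$. Then change the switch to $\#$. For a jump, take encodings $s$ of $c$ and $s'$ of $c'$, both with switch $\mathit{one}$, where $s$ has mode $\mathit{jump}$. The runs of $D^\Gamma$ on $s$ and $s'$ apply the same rules at all nodes kept in case (b). ■

For $w\in\Delta^*$, let $\gamma_w$ be the smallest comment that has $\mathit{one}$ at address $1$, spells $w$ on track 1, and has $\#$ at all other leaves. Then $u^{\gamma_w}$ encodes $u^w$.

**Proposition 8** *For all $w\in\Delta^*$,*
$$\mathit{Tr}(\sigma_M,\gamma_w)=\{I|_w\mid I\text{ is a regular invariant of }M\}.$$

**Proof** "$\supseteq$". Given an invariant $I$, let $Q_I$ consist of the encodings of members of $I$ and of all non-encodings. A non-encoding is its own only successor, so $Q_I$ is stable by Lemma 7(1). Its trace is $I|_w$. Decoding is an MSO transduction, so $Q_I$ is regular if $I$ is.

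"$\subseteq$". Given $Q\in\mathit{Stab}(\sigma_M)$, let $I$ be the set of configurations that have an encoding in $Q$. By Lemma 7(2), all their encodings are in $Q$. Hence $I|_w=Q|_{\gamma_w}$, and $I$ is an invariant by Lemma 7(3). It is regular, being the inverse image of $Q$ under an MSO transduction that maps each configuration to one of its encodings. ■

## 5. A Universal Pruning Strategy

It remains to realize an arbitrary bias by a memory system. Lemma 5 suggests letting the system move from $u$ to $v$ whenever $u\le_k v$. No fixed $k$ will do, however, because different members of the bias need different values. We therefore let *the invariant* supply $k$. The part of the system that performs these moves is unreachable, but pumping forces every regular invariant to enter it with some value of $k$.

### 5.1 Running Any Automaton with Fixed Instructions

Let $d$ be the maximal rank in $\Sigma$. Suppose that each node $\mu$ stores natural numbers $\rho(\mu),z_0(\mu),\dots,z_d(\mu)$. Suppose that the root also stores a *record* $\beta\in\{0,1\}^*$ and a *pointer* $i\ge1$. Numbers are written in unary, and the word at a node is the overlay of everything stored there. We use the following finite set of instructions. A test that fails has no successor.

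| Instruction | Effect |
|---|---|
| $\mathsf{skip}$ | Do nothing. |
| $\mathsf{guess}$ | Give $\rho$ an arbitrary value at each node. |
| $\mathsf{reset}$ | Set $z_0,\dots,z_d$ to $0$ at all nodes. |
| $\mathsf{inc}_j$ | Increment $z_j$ at all nodes. |
| $\mathsf{bound}$ | Test that $\rho<z_0$ at all nodes. |
| $\mathsf{forbid}_f$ | For $f\in\Sigma\times\{0,1\}$ of rank $r$, test that no node $\mu$ labeled $f$ has both $\rho(\mu)=z_0(\mu)$ and $\rho(\mu j)=z_j(\mu j)$ for all $1\le j\le r$. |
| $\mathsf{bit}_\delta$ | For $\delta\in\{0,1\}$, test that $\rho=z_0$ at the root implies $\beta_i=\delta$. |
| $\mathsf{next}$ | Increment $i$. |

Numbers are compared only within a node, so each instruction is a recognizable relation.

Let $A$ be a complete deterministic automaton over $\Sigma\times\{0,1\}$ with states $0,\dots,m-1$. Its *block* $\pi(A)$ is the concatenation of:

1. $\mathsf{guess}\ \mathsf{reset}\ \mathsf{inc}_0^m\ \mathsf{bound}$;
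2. $\mathsf{reset}\ \mathsf{inc}_0^{q_0}\cdots\mathsf{inc}_r^{q_r}\ \mathsf{forbid}_f$, for all $f$ and all states $q_0,\dots,q_r$ such that $f(q_1,\dots,q_r)\to q_0$ is not a rule of $A$;
3. $\mathsf{reset}\ \mathsf{inc}_0^q\ \mathsf{bit}_\delta$, for all states $q$, where $\delta=1$ exactly if $q$ is final;
4. $\mathsf{next}$.

**Lemma 9** *Suppose that $i\le|\beta|$. Whatever the initial values of $\rho,z_0,\dots,z_d$, the block $\pi(A)$ can be executed to its end on $u$ if and only if $\beta_i$ is the truth value of "$A$ accepts $u$".*

**Proof** Part 1 succeeds exactly if the guessed $\rho$ assigns a state to each node. Part 2 then succeeds exactly if $\rho$ is a run of $A$ on $u$, and there is exactly one such run. Part 3 succeeds exactly if $\beta_i$ tells whether its state at the root is final. ■

### 5.2 The System

Fix a deterministic one-tape Turing machine $T$ whose transitions are labeled by instructions, with the following behavior. If its input $e$ is a program that lists an infinite sequence of automata, then $T$ converts them into complete deterministic automata $A_1,A_2,\dots$. Up to occurrences of $\mathsf{skip}$, the labels along its run are
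$$\pi(A_1)\,\pi(A_2)\,\pi(A_3)\cdots.$$
The machine $T$ depends only on $\Sigma$.

In the system $M^*$, the root stores a program $e$, which no move changes and which we omit from the notation. It also stores a one-letter tag that distinguishes the following kinds of configuration.

- The set $\mathit{idle}(u,x,y)$ consists of configurations on $u$ whose root stores, besides the tag and $e$, the word $a^xb^y$. The words at other nodes are arbitrary.
- The set $\mathit{open}(u,\beta)$ is defined likewise, with a record $\beta$ in place of $a^xb^y$. These are the open configurations.
- A configuration of *pass* $h\in\{1,2\}$ stores the data of Section 5.1 and, at the root, a configuration of $T$. It is *finished* if $i=|\beta|+1$. In $\mathit{start}_h(u,\beta)$, the pointer is $1$, all other numbers are $0$, and $T$ is in its initial configuration on $e$.

The updates are listed below. An arrow between sets relates all their members.

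- **(U1)** $\mathit{idle}(u,x,y)\Rightarrow \mathit{idle}(u,x+1,y+1)$, and conversely.
- **(U2)** $\mathit{idle}(u,k,0)\Rightarrow \mathit{start}_1(u,\beta)$, for all $k\ge1$ and $\beta\in\{0,1\}^k$.
- **(U3)** In either pass, if $i\le|\beta|$, then $T$ makes one transition and its instruction is executed.
- **(U4)** A finished configuration of pass 1 on $u$ with record $\beta$ is updated to $\mathit{open}(u,\beta')$, for any $\beta'$ of the same length that is letterwise at least $\beta$.
- **(U5)** $\mathit{open}(u,\beta)\Rightarrow \mathit{start}_2(u,\beta)$.
- **(U6)** A finished configuration of pass 2 on $u$ is updated to $\mathit{idle}(u,0,0)$.

The pairs $(a^xb^y,a^{x+1}b^{y+1})$, the single steps of a Turing machine, equality of lengths and letterwise comparison are all recognizable. So $M^*$ is a memory system. Let $w_e$ be the root word of $\mathit{idle}(u,0,0)$ for program $e$. Then $u^{w_e}\in\mathit{idle}(u,0,0)$.

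### 5.3 Characterization

For the next two lemmas, let $e$ list a bias $\mathcal C=\{Q_1,Q_2,\dots\}$, so that $A_i$ defines $Q_i$. Since repetitions are allowed, we may assume that the list is infinite.

**Lemma 10** *If $I$ is a regular invariant of $M^*$, then $I|_{w_e}\in\mathcal C$.*

**Proof** Let $Q=I|_{w_e}$, which is regular. The members of a set $\mathit{idle}(u,x,y)$ reach one another by (U1), so $I$ contains all or none of them.

Put $\ell=|e|+1$. For $x\ge\ell$, the root word of $\mathit{idle}(u,x,y)$ has the form $w\,\hat a^{\,x-\ell}\,\hat b^{\,y}$, for a fixed word $w$ and fixed letters $\hat a,\hat b$. Take a complete deterministic automaton for $I$. There are $n\ge0$ and $k\ge1$ such that $\hat a^{\,n}$ and $\hat a^{\,n+k}$ induce the same map on its states. With $m=\ell+n$, it follows that for all $u$,
$$\mathit{idle}(u,m,m)\subseteq I\iff \mathit{idle}(u,m+k,m)\subseteq I.\tag{1}$$

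We show that $Q$ is upward closed under $\le_k$. Let $u\in Q$ and $u\le_k v$. By (U1), $\mathit{idle}(u,m,m)\subseteq I$. By (1) and (U1), $\mathit{idle}(u,k,0)\subseteq I$.

Let $\beta$ and $\beta'$ be the $k$-profiles of $u$ and $v$. Rule (U2) leads to $\mathit{start}_1(u,\beta)$, and this pass can be finished by Lemma 9. Rule (U4) then leads to $\mathit{open}(u,\beta')$. Since $u\sim v$, a jump leads to $\mathit{open}(v,\beta')$, and (U5) leads to $\mathit{start}_2(v,\beta')$. This pass can be finished too, and (U6) leads to $v^{w_e}$. Hence $v\in Q$.

By Lemma 5, $Q\in\mathcal C$. ■

For the converse we need a regular invariant, although the system runs a Turing machine. The point is that the invariant for $Q_K$ only has to follow a pass through its first $K$ blocks. The number of steps this takes does not depend on the document.

**Lemma 11** *For every $K\ge1$, there is a regular invariant $I$ of $M^*$ with $I|_{w_e}=Q_K$.*

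**Proof** Let the $K$-th instruction $\mathsf{next}$ in the run of $T$ on $e$ label its $N$-th transition. Let $I$ be the union of the following sets, where the program is always $e$ and records always have length at least $K$:

- all sets $\mathit{idle}(u,x,y)$ with $u\in Q_K$ and $x\equiv y\pmod K$;
- all sets $\mathit{open}(u,\beta)$ with $\beta_K=1$;
- the set $E_1$ of configurations reached in at most $N$ steps (U3) from some $\mathit{start}_1(u,\beta)$ with $u\in Q_K$;
- the set $E_2$ of configurations reached in at most $N$ steps (U3) from some $\mathit{start}_2(u,\beta)$ with $\beta_K=1$;
- the set $F$ of all configurations of either pass that satisfy both $u\in Q_K$ and $\beta_K=1$.

The sets $E_1$ and $E_2$ are images of regular sets under boundedly many steps of a recognizable relation. The other three parts are directly MSO-definable. Thus $I$ is regular, and $I|_{w_e}=Q_K$. We check closure under moves.

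*Idle configurations.* Rule (U1) preserves $u$ and $x-y$. If (U2) applies, then $k$ is a positive multiple of $K$. The record therefore has length at least $K$, and the result is in $E_1$.

*Open configurations.* A jump preserves the tag and the record, and (U5) leads into $E_2$.

*The set $F$.* Rule (U3) changes neither $u$ nor $\beta$. Rule (U4) yields a record with $\beta'_K=1$. Rule (U6) leads to $\mathit{idle}(u,0,0)$ with $u\in Q_K$.

*The sets $E_h$.* A configuration reached in fewer than $N$ steps has $i\le K\le|\beta|$. Only (U3) can apply to it, and the result is in $E_h$. A configuration reached in exactly $N$ steps results from executing $\pi(A_K)$ with pointer $K$. By Lemma 9, the conditions $u\in Q_K$ and $\beta_K=1$ are then equivalent. One of them holds by the definition of $E_h$, so the configuration belongs to $F$. ■

We can now prove the main result.

**Theorem 12** *For every schema $D$, one can construct a signature $\Gamma_0$ and a regular pruning strategy $\sigma^*$ with schema $D^{\Gamma_0}$ such that the following are equivalent for every class $\mathcal C$ of regular queries with schema $D$:*

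1. *$\mathcal C$ contains the path queries, is closed under union and intersection, and is recursively enumerable.*
2. *$\mathcal C=\mathit{Tr}(\sigma^*,\gamma)$ for some comment $\gamma$.*
3. *$\mathcal C=\mathit{Tr}(\sigma,\gamma)$ for some signature $\Gamma$, some regular strategy $\sigma$ with schema $D^\Gamma$, and some comment $\gamma$.*

*The comment in 2 can be computed from a program that lists $\mathcal C$.*

**Proof** Let $\sigma^*=\sigma_{M^*}$. For "$1\Rightarrow2$", let $e$ list $\mathcal C$ and take $\gamma=\gamma_{w_e}$. Proposition 8 and Lemmas 10 and 11 give $\mathit{Tr}(\sigma^*,\gamma)=\mathcal C$. The implication "$2\Rightarrow3$" is trivial, and "$3\Rightarrow1$" is Proposition 4. ■

In particular, each class in Example 1 is exactly the class admitted by a regular strategy on a collection.

Stability alone restricts nothing in this construction. For any query $Q$, the union of the sets $\mathit{idle}(u,x,x)$ over $u\in Q$ and $x\ge0$ is an invariant, so $Q$ is the trace of a stable query. Likewise, every regular query is the trace of a regular query. But only the members of $\mathcal C$ are traces of queries that are both stable and regular.

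## 6. Consequences for Query Induction

The learnability theorem of Niehren et al. (2013, Theorem 26) covers all regular strategies, including $\sigma^*$. This section shows that several natural additions to it are impossible in that generality. For the two corollaries, take the schema $\mathcal U$ of Example 2 and its strategy $\sigma^*$. Let $u_n$ be the tree $g^{n+1}(a)$ pointed at its root. All the $u_n$ are $\sim$-equivalent.

### 6.1 Testing the Assumption against Data

A *sample* is a finite set of pointed trees, each labeled positive or negative. On such samples, the learner of Niehren et al. (2013, Section 7.2) reports an unstable target if $u\to_\sigma v$ for some positive $u$ and negative $v$. The example in the introduction shows that this test can miss a conflict. It cannot be made complete.

**Corollary 13** *It is $\Sigma^0_1$-complete whether a sample with one positive and one negative example is consistent with some query in $\mathit{Stab}(\sigma^*)$. When it is, the size of the smallest automaton for such a query has no computable bound in the size of the sample.*

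**Proof** Membership in $\Sigma^0_1$ follows from Lemma 1. Let $H\subseteq\{1,2,\dots\}$ be $\Sigma^0_1$-complete. Let $\mathcal C$ be the bias generated by the singletons $\{u_n\}$ with $n\in H$, and choose $\gamma$ with $\mathit{Tr}(\sigma^*,\gamma)=\mathcal C$. Let $S_n$ have the positive example $u_n^\gamma$ and the negative example $u_0^\gamma$.

If $n\in H$, then a regular stable query with trace $\{u_n\}$ is consistent with $S_n$. If $n\notin H$, then every path query and every generating singleton $Q$ satisfies
$$u_n\in Q\ \text{ implies }\ u_0\in Q.$$
Unions and intersections preserve this property, so no query in $\mathit{Stab}(\sigma^*)$ is consistent with $S_n$.

A computable size bound would decide $H$ by exhaustive search. ■

Consequently, no algorithm with a computable time bound returns an automaton for a stable consistent query on every sample of a regular stable target. The learner of Niehren et al. (2013) returns a consistent query in polynomial time. It must therefore sometimes return an unstable one, and so must every efficient consistent replacement.

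### 6.2 Choosing a Strategy

To choose a strategy, one would like to know whether it excludes any target on the collection at hand, and whether it excludes more than another strategy does.

**Corollary 14** *Given $\gamma$, it is $\Pi^0_2$-complete whether $\mathit{Tr}(\sigma^*,\gamma)$ contains every regular query.*

**Proof** The property says that every regular query is the trace of some regular stable query, so it is in $\Pi^0_2$. For hardness, we reduce from the question whether a recursively enumerable set $W$ is infinite. Fix an effective list $R_1,R_2,\dots$ of all regular queries. Let $\mathcal C_W$ be the bias generated by the $R_j$ with $j\le|W|$, and compute its comment by Theorem 12.

If $W$ is infinite, then $\mathcal C_W$ contains all regular queries. If $W$ is finite, then its members induce only finitely many subsets of $\{u_0,u_1,\dots\}$, so some singleton is missing. ■

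For two regular strategies with the same schema, $\sigma'$ is less aggressive than $\sigma$ exactly if ${\to_{\sigma'}}\subseteq{\to_\sigma}$. This is decidable and implies $\mathit{Stab}(\sigma)\subseteq\mathit{Stab}(\sigma')$. No decidable criterion captures the latter inclusion exactly.

**Proposition 15** *There is a regular strategy $\sigma$ such that it is undecidable, given a regular strategy $\sigma'$ with the same schema, whether $\mathit{Stab}(\sigma)\subseteq\mathit{Stab}(\sigma')$.*

The proof needs only Section 4 and is given in Appendix A.

## 7. Strategies with One Witness

We finally identify strategies for which consistency and inclusion are decidable. For the path-only and path-extended strategies of Niehren et al. (2013), every completion is pruned back to the same tree, so $\to_\sigma$ is transitive. Filters such as `a[.//b]` call for strategies that also keep a distant node, and these need not be transitive.

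We say that $\sigma$ has *one witness* if for every $(t,\nu)$ there is a node $\mu$ such that the kept nodes are exactly the ancestors of $\nu$ and those of $\mu$.

**Theorem 16** *If $\sigma$ is regular and has one witness, then $\to_\sigma^*$ is effectively recognizable.*

The proof is in Appendix A.

**Corollary 17** *Let $\sigma$ be a regular strategy that has one witness or whose relation $\to_\sigma$ is transitive.*

1. *A sample is consistent with some query in $\mathit{Stab}(\sigma)$ if and only if there are no positive $u$ and negative $v$ with $u\to_\sigma^*v$. For fixed $\sigma$, this is decidable in polynomial time.*
2. *For regular $\sigma'$ with the same schema, $\mathit{Stab}(\sigma)\subseteq\mathit{Stab}(\sigma')$ if and only if ${\to_{\sigma'}}\subseteq{\to_\sigma^*}$. This is decidable.*

**Proof** In both cases $\to_\sigma^*$ is effectively recognizable. The set of pointed trees reachable from a finite set is therefore regular, and it is the least stable query containing that set.

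For 1, apply this to the positive examples, and run the automaton for $\to_\sigma^*$ on each pair of examples. For the forward implication in 2, apply it to each singleton $\{u\}$. The resulting query is $\sigma'$-stable, so it contains all $\sigma'$-successors of $u$. The backward implication is immediate. ■

## 8. Conclusion and Future Work

Once documents have a spare slot at every node, regular pruning strategies can impose exactly the recursively enumerable lattices of regular queries that contain the path queries. This generality explains why a given hypothesis can be tested for stability while a sample cannot be tested for the existence of a regular stable hypothesis.

The theorem concerns expressiveness. The automaton for the invariant of Lemma 11 may be far larger than the automaton for its trace, so the construction does not by itself speed up learning. It would be interesting to know which biases can be realized with polynomial overhead. We also leave open whether consistency remains decidable for strategies with two witnesses.

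## Appendix A. Remaining Proofs

**Proof of Proposition 15** Take a deterministic Turing machine with a unique accepting configuration, whose sets of accepted and of rejected inputs are recursively inseparable. Let $M$ have no open configurations, and let its updates perform one step of this machine on the root word while leaving the other words unchanged.

Fix a pointed tree. Let $c_n$ and $c_{\rm acc}$ be the configurations on it whose root words are the initial machine configuration for input $n$ and the accepting one, and whose other words are empty. Let $M_n$ be $M$ with the additional update $c_n\Rightarrow c_{\rm acc}$. Put $\sigma=\sigma_M$ and $\sigma_n=\sigma_{M_n}$.

The two strategies differ only on encodings of $c_n$ with mode $\mathit{commit}$ whose inactive track defines $c_{\rm acc}$. The $\sigma_n$-successors of these encode $c_n$ or $c_{\rm acc}$. If $n$ is accepted, then Lemma 7(2) and (3) give ${\to_{\sigma_n}}\subseteq{\to_\sigma^*}$, so $\mathit{Stab}(\sigma)\subseteq\mathit{Stab}(\sigma_n)$.

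If the machine halts and rejects $n$, then the configurations reachable from $c_n$ form a finite invariant $I$ of $M$ that avoids $c_{\rm acc}$. The query $Q_I$ from the proof of Proposition 8 is in $\mathit{Stab}(\sigma)$ but not in $\mathit{Stab}(\sigma_n)$. A decision procedure for inclusion would thus separate the accepted from the rejected inputs. ■

**Proof of Theorem 16** We define the steps from witness to witness inside a full infinite tree, as in the theory of prefix-recognizable graphs (Caucal, 1996).

Let $d$ be the maximal rank, and let $\Lambda$ be the set of pairs $(j,r)$ with $0\le j\le d$ and $r$ a rule of $D$. The *code* of a node $j_1\cdots j_n$ of $t\in\mathcal L(D)$ is the word
$$(0,r_0)(j_1,r_1)\cdots(j_n,r_n)\in\Lambda^*,$$
where $r_i$ is the rule applied at $j_1\cdots j_i$. Let $Z_t$ be the finite set of codes of the nodes of $t$.

We work in the weak MSO logic of the full tree $\Lambda^*$, where set variables range over finite sets. Being of the form $Z_t$ is definable by local conditions on the rules, and the successor relations of $\Lambda^*$ induce a copy of $t$ on $Z_t$. Since $\sigma$ is regular, there is a formula $W(Z,x,y)$ stating that $Z=Z_t$ for some $t$, and that $x$ and $y$ are the codes of nodes $\nu$ and $\mu$ whose ancestors are exactly the nodes kept in $(t,\nu)$.

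If $W(Z_t,x,y)$ holds, then the description of $\to_\sigma$ in Section 2 gives
$$(t,\nu)\to_\sigma(t',\nu)\iff x,y\in Z_{t'}.$$
Write $y\rhd_x y'$ for $\exists Z\,(y\in Z\wedge W(Z,x,y'))$. By induction on the number of steps, and since $\to_\sigma$ is reflexive, $(t,\nu)\to_\sigma^*(t',\nu)$ holds if and only if the code $x$ of $\nu$ in $t$ satisfies
$$\exists y,y'\ \big(W(Z_t,x,y)\ \wedge\ y\rhd_x^*y'\ \wedge\ x,y'\in Z_{t'}\big).\tag{2}$$

The relation $y\rhd_x^*y'$ is definable in weak MSO. It says that there is a finite set $Y$ containing $y$ such that every subset of $Y$ that contains $y$ and is closed under $\rhd_x$ within $Y$ also contains $y'$. By Thatcher and Wright (1968), weak MSO formulas translate effectively into automata on finite trees. So (2) is recognized by an automaton that reads the tree $\{\varepsilon\}\cup Z_t\cup Z_{t'}$, with $Z_t$, $Z_{t'}$ and $x$ marked.

This tree is obtained from the overlay of $(t,\nu)$ and $(t',\nu)$ by an MSO transduction. It takes a copy of each tree, identifies the two copies of a node when the runs of $D$ apply the same rules at all its ancestors, and adds a new root. Taking the inverse image shows that $\to_\sigma^*$ is effectively recognizable. ■
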